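# Strong Duality under the Exponential Family: An Elementary Proof for Bayesian Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who does not fully trust a fitted Bayesian model can minimise the worst-case risk over all distributions that are close to the model on posterior average. Dellaporta, O'Hara and Damoulas (2025) showed that, for the Kullback–Leibler (KL) divergence and conjugate exponential families, this risk equals a one-dimensional infimum. Their proof invokes Lagrangian strong duality over probability measures and the convex conjugate of the KL divergence. We give a short, self-contained proof that needs neither. The duality gap is closed by applying the intermediate value theorem to the classical exponential tilting equation, modified so that it always has a root. The proof covers unbounded objectives and the minimum tolerance level, where Slater's condition fails.

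## 1. Introduction

Decisions based on a statistical model inherit its estimation error. Distributionally Robust Optimisation (DRO) guards against this error by judging each decision under the least favourable member of an ambiguity set. The resulting supremum over distributions must be reduced to a finite-dimensional problem before it can be computed.

Dellaporta et al. (2025) introduced Bayesian Ambiguity Sets based on the posterior expectation (BAS$_{\rm PE}$), which constrain the posterior mean of the KL divergence to the model. Their main result, Theorem 3.6, gives such a reduction for exponential families. Its difficult part is the absence of a duality gap. Earlier treatments of this point either import results from convex analysis or distinguish several cases according to the upper tail of the objective.

We give a proof that does neither. Our contributions are:

1. We close the duality gap with one scalar equation, which is solvable for every objective and every positive radius. The argument needs no separation or minimax theorem, no convex conjugate and no differentiation under the integral.
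2. We obtain the theorem over its whole stated range. This includes the minimum tolerance level, which the strict feasibility argument of the original proof does not reach.
3. We isolate the single property of the model that the proof uses. As a result, conjugacy of the prior can be dropped, and the same proof applies beyond exponential families.

## 2. Background

Let $\mathcal P(\Xi)$ denote the Borel distributions on a data space $\Xi\subseteq\mathbb R^D$, and let the measurable function $f_x:\Xi\to\mathbb R$ be the cost of a decision $x\in\mathcal X$. If $\mathbb Q$ has density $w$ with respect to $\mathbb P$, we put $d_{\rm KL}(\mathbb Q\Vert\mathbb P)\triangleq\mathbb E_{\mathbb P}[w\ln w]$, with $0\ln0=0$. If $\mathbb Q\not\ll\mathbb P$, the divergence is $+\infty$. The worst-case risk over a KL ball of radius $r$ is given by the classical formula

$$
\sup_{\mathbb Q:\ d_{\rm KL}(\mathbb Q\Vert\mathbb P)\le r}\mathbb E_{\mathbb Q}[f_x]=\inf_{\gamma>0}\ \gamma r+\gamma\ln\mathbb E_{\mathbb P}\big[e^{f_x/\gamma}\big]. \tag{1}
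$$

It underlies the entropic value-at-risk (Ahmadi-Javid, 2012), KL-based DRO (Hu and Hong, 2013) and Bayesian DRO (Shapiro et al., 2023). Since (1) contains the difficulty of the theorem, we prove it rather than cite it.

One group of earlier proofs uses convex duality. Dellaporta et al. (2025) exchange a supremum and an infimum under Slater's condition, then quote the conjugate of the KL divergence from Agrawal and Horel (2021). Delbaen (2015) points out that the duality argument of Ahmadi-Javid (2012) relies on weak compactness of KL balls in $L^1$. For Wasserstein balls, Zhang et al. (2022) give a lighter argument that applies the Legendre transform twice to the risk as a function of the radius. Transferred to (1), it would still need the convexity and the conjugate of the KL divergence.

The proofs nearest to ours use the tilted distributions $d\mathbb Q_t\propto e^{tf_x}d\mathbb P$ and solve

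$$
d_{\rm KL}(\mathbb Q_t\Vert\mathbb P)=r \tag{2}
$$

for $t>0$. This equation may have no root. Breuer and Csiszár (2016, Sections 4–5 of the arXiv version) therefore treat a generic case and three exceptional cases, each with its own argument. Gourgoulias et al. (2017, Appendix A) also proceed by cases.

We borrow tilting from this second group. Truncating before tilting, and then removing the truncation by compactness, is familiar from the proof of Cramér's theorem (Dembo and Zeitouni, 1998, Section 2.2). The ingredient we have not found elsewhere is the slack term in equation (7) below, which together with truncation removes the exceptional cases.

## 3. Bayesian Ambiguity Sets

### 3.1 The Posterior Expectation Set

For a model $\{\mathbb P_\theta\}$, a posterior $\Pi$ and a tolerance level $\epsilon\in[0,\infty)$, the set BAS$_{\rm PE}$ and its worst-case risk are

$$
\mathcal A_\epsilon(\Pi)\triangleq\big\{\mathbb Q\in\mathcal P(\Xi):\mathbb E_{\theta\sim\Pi}[d_{\rm KL}(\mathbb Q\Vert\mathbb P_\theta)]\le\epsilon\big\},
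\qquad
\mathcal R_{\mathcal A_\epsilon(\Pi)}(f_x)\triangleq\sup_{\mathbb Q\in\mathcal A_\epsilon(\Pi)}\mathbb E_{\mathbb Q}[f_x].
$$

The only condition on the objective is the one imposed by Dellaporta et al. (2025).

**Property 3.1** (Finite exponential moment). A distribution $\mathbb P$ has this property if each $x\in\mathcal X$ admits some $t_0>0$ with $\mathbb E_{\mathbb P}[e^{t_0f_x}]<\infty$.

The lower tail of $f_x$ is unrestricted, so expectations may equal $-\infty$.

### 3.2 Strong Duality for the Exponential Family

**Definition 3.2** (Exponential family and posterior summaries). For $\eta\in\Omega\triangleq\{\eta\in\mathbb R^K:A(\eta)<\infty\}$, let $\mathbb P_\eta$ have density

$$
p(\xi\mid\eta)=h(\xi)\exp\big(\eta^\top s(\xi)-A(\eta)\big),
$$

where $A$ is the log-partition function. Let $\Pi$ be a distribution on $\Omega$ for which

$$
\hat\eta\triangleq\mathbb E_\Pi[\eta]\in\Omega
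\qquad\text{and}\qquad
G\triangleq\mathbb E_\Pi[A(\eta)]-A(\hat\eta)\in\mathbb R
$$

are well defined.

This includes the conjugate posteriors in the original theorem, with the same $\hat\eta$ and $G$ (see Appendix A.1). The first step identifies the ambiguity set. The identity below is part of Lemma 3.5 of Dellaporta et al. (2025) and is a form of the bias/variance decomposition of Heskes (1998). Appendix B.1 proves it in a few lines.

**Lemma 3.3.** *In the setting of Definition 3.2, every $\mathbb Q\in\mathcal P(\Xi)$ satisfies*

$$
\mathbb E_{\eta\sim\Pi}\big[d_{\rm KL}(\mathbb Q\Vert\mathbb P_\eta)\big]=d_{\rm KL}(\mathbb Q\Vert\mathbb P_{\hat\eta})+G. \tag{3}
$$

Consequently,

$$
\mathcal A_\epsilon(\Pi)=\{\mathbb Q:d_{\rm KL}(\mathbb Q\Vert\mathbb P_{\hat\eta})\le\epsilon-G\}, \tag{4}
$$

and $\epsilon_{\min}\triangleq G$ is the least tolerance level at which this set is non-empty. We can now state the main theorem, which is proved in full in Appendix B.2.

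**Theorem 3.4** (Dellaporta et al., 2025, Theorem 3.6). *In the setting of Definition 3.2, let $\epsilon\ge G$ and let $\mathbb P_{\hat\eta}$ have Property 3.1. Then, for every $x\in\mathcal X$,*

$$
\mathcal R_{\mathcal A_\epsilon(\Pi)}(f_x)=\inf_{\gamma\ge0}\ \gamma(\epsilon-G)+\gamma\ln\mathbb E_{\mathbb P_{\hat\eta}}\big[e^{f_x/\gamma}\big]. \tag{5}
$$

As usual, the objective at $\gamma=0$ means its limit as $\gamma\downarrow0$, so it suffices to take the infimum over $\gamma>0$.

*Proof sketch.* The inequality "$\le$" and the endpoint $\epsilon=G$ both follow from $\ln u\le u-1$. For "$\ge$" with $r=\epsilon-G>0$, cap the objective at a level $k$ and tilt:

$$
d\mathbb Q_{k,t}\propto e^{t\min(f_x,k)}\,d\mathbb P_{\hat\eta}. \tag{6}
$$

Given $\delta>0$, replace (2) by

$$
d_{\rm KL}(\mathbb Q_{k,t}\Vert\mathbb P_{\hat\eta})+\delta t=r. \tag{7}
$$

The left side is continuous, vanishes at $t=0$ and is at least $r$ at $t=r/\delta$, so there is a root. At this root the tilt is feasible, and the capped dual objective at $\gamma=1/t$ exceeds the capped risk of the tilt by exactly $\delta$. The interval $[0,r/\delta]$ does not depend on $k$, so a subsequence of the roots converges, and Fatou's lemma removes the cap.

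### 3.3 Beyond the Exponential Family

The proof uses only one fact about the model: the posterior mean of the log-likelihood ratio to $\mathbb P_{\hat\eta}$ does not depend on $\xi$. For a general model, the normalised geometric mean of the likelihoods has the same property (cf. Heskes, 1998). This gives the following result, proved in Appendix B.3.

**Corollary 3.5.** *Let the densities $p(\xi\mid\theta)$ be positive and jointly measurable, with $\mathbb E_\Pi|\ln p(\xi\mid\theta)|<\infty$ for every $\xi$. Put $g(\xi)\triangleq\exp\mathbb E_\Pi[\ln p(\xi\mid\theta)]$ and $G\triangleq-\ln\int_\Xi g$. Then Lemma 3.3 and Theorem 3.4 hold with the distribution of density $e^Gg$ in place of $\mathbb P_{\hat\eta}$.*

## 4. Discussion

The table lists what each route needs in order to close the duality gap at a positive radius.

| Route | Main step | Further inputs |
|---|---|---|
| Dellaporta et al. (2025) | Lagrangian duality over measures | Convexity and conjugate of the KL divergence |
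| Zhang et al. (2022), transferred to KL | Legendre biconjugation in the radius | Convexity and conjugate of the KL divergence |
| Breuer and Csiszár (2016) | A root of (2), when one exists | Derivatives of the log-moment-generating function; three exceptional cases |
| This paper | A root of (7), which always exists | Bounded convergence; Fatou's lemma along a subsequence |

The first two routes look brief when the conjugate formula is quoted. For unbounded objectives, however, the usual proof of that formula already consists of truncating, tilting and passing to the limit. Our proof performs these same three operations, but chooses the tilting parameter by (7). It then arrives at (5) directly, so the convex duality step is no longer needed.

The argument determines the value of the worst-case risk. Like Theorem 3.4 itself, it makes no claim that a worst-case distribution exists, and this can fail (Breuer and Csiszár, 2016, Proposition 3 of the arXiv version). We leave open whether a similar slack term shortens the duality proofs for other $\phi$-divergences.

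---

# Supplementary Material

Appendix A relates Definition 3.2 to conjugate posteriors and shows why (7) has both a cap and a slack term. Appendix B gives the complete proofs and does not depend on Appendix A.

## A. Special Cases

### A.1 Conjugate Posteriors

Dellaporta et al. (2025) take $\Pi$ with density $Z(\tau,\nu)^{-1}\exp(\tau^\top\eta-\nu A(\eta))$. They define $\hat\eta$ and the real number $G$ by the expectations in Definition 3.2, and they also assume that the density has partial derivatives in $(\tau,\nu)$.

Our proof does not use this last assumption, but it does guarantee that $\hat\eta$ and $G$ exist. Indeed, it requires the ratios

$$
\frac{Z(\tau+ue_i,\nu)}{Z(\tau,\nu)}=\mathbb E_\Pi[e^{u\eta_i}],
\qquad
\frac{Z(\tau,\nu+u)}{Z(\tau,\nu)}=\mathbb E_\Pi[e^{-uA(\eta)}]
$$

to be finite for small $|u|$, where $e_i$ is the $i$th unit vector. These are moment-generating functions, so $\eta$ and $A(\eta)$ are integrable. Since $A$ is convex, $A(\hat\eta)\le\mathbb E_\Pi[A(\eta)]<\infty$. Differentiating at $u=0$ recovers their closed forms $\hat\eta=\nabla_\tau\ln Z$ and $G=-\partial_\nu\ln Z-A(\hat\eta)$.

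### A.2 Exponential Likelihood

Let $\mathbb P_{\hat\eta}$ be the exponential distribution with rate $1$. Both objectives below satisfy Property 3.1 at every rate.

*The slack term is needed.* Take $f_x=\mathbf 1\{\xi>\ln2\}$, which is unchanged by any cap $k\ge1$. Every tilt has density below $2$ with respect to $\mathbb P_{\hat\eta}$. Hence (2) has no root for $r\ge\ln2$.

*The cap is needed.* Take $f_x(\xi)=\xi-3\ln(1+\xi)$. The uncapped tilt exists only for $t\le1$. Its divergence increases on $[0,1]$ to the value $\ln2-\frac12$, attained at the density $2(1+\xi)^{-3}$. For any larger $r$ and all small $\delta$, the uncapped version of (7) therefore has no positive root.

## B. Proofs of Theoretical Results

Write $\mathbb P\triangleq\mathbb P_{\hat\eta}$. The inequality $\ln u\le u-1$, applied to $u=b/a$, gives

$$
a\ln a-a\ln b\ \ge\ a-b\qquad(a\ge0,\ b>0), \tag{8}
$$

the case $a=0$ being trivial. Taking $b=1$ and integrating shows that $d_{\rm KL}\ge0$.

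### B.1 Proof of Lemma 3.3

The likelihood ratio $\ell_\eta\triangleq d\mathbb P_\eta/d\mathbb P=\exp\big((\eta-\hat\eta)^\top s-A(\eta)+A(\hat\eta)\big)$ is positive. By the definitions of $\hat\eta$ and $G$,

$$
\mathbb E_{\eta\sim\Pi}[\ln\ell_\eta(\xi)]=-G\qquad\text{for every }\xi. \tag{9}
$$

If $\mathbb Q\not\ll\mathbb P$, then both sides of (3) are infinite. Otherwise, with $w=d\mathbb Q/d\mathbb P$,

$$
\mathbb E_\Pi\big[d_{\rm KL}(\mathbb Q\Vert\mathbb P_\eta)\big]
=\mathbb E_\Pi\mathbb E_{\mathbb P}[w\ln w-w\ln\ell_\eta]
\overset{(i)}{=}\mathbb E_{\mathbb P}[w\ln w+wG]
=d_{\rm KL}(\mathbb Q\Vert\mathbb P)+G.
$$

Equality (i) exchanges the two expectations and uses (9). Tonelli's theorem permits the exchange because, by (8), the integrand is bounded below by the $\Pi\otimes\mathbb P$-integrable function $w-\ell_\eta$. $\square$

### B.2 Proof of Theorem 3.4

Fix $x$ and put $f\triangleq f_x$ and $r\triangleq\epsilon-G\ge0$. Let $R$ and $V$ denote the left and right sides of (5). By Lemma 3.3, a distribution $\mathbb Q$ is feasible exactly when $d_{\rm KL}(\mathbb Q\Vert\mathbb P)\le r$.

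**Step 1: $R\le V$.** Let $\mathbb Q$ be feasible, with density $w=d\mathbb Q/d\mathbb P$. Take any $\gamma>0$ for which $M\triangleq\mathbb E_{\mathbb P}[e^{f/\gamma}]$ is finite. Property 3.1 provides one, and the remaining values of $\gamma$ do not affect the infimum. Inequality (8) with $a=w$ and $b=e^{f/\gamma}/M$ reads

$$
w\,(f/\gamma-\ln M)\ \le\ w\ln w-w+e^{f/\gamma}/M .
$$

The right side is $\mathbb P$-integrable, with mean $d_{\rm KL}(\mathbb Q\Vert\mathbb P)\le r$. Hence $\mathbb E_{\mathbb Q}[f]$ is well defined in $[-\infty,\infty)$ and is at most $\gamma r+\gamma\ln M$. Thus $R\le V<\infty$.

**Step 2: $V\le R$ when $r>0$.** Fix real numbers $c\ge R$ and $\delta>0$. It suffices to show that $V\le c+\delta$. For $k\in\mathbb N$ and $t\in[0,r/\delta]$, define

$$
f_k\triangleq\min(f,k),\qquad
M_k(t)\triangleq\mathbb E_{\mathbb P}[e^{tf_k}],\qquad
d\mathbb Q_{k,t}\triangleq\frac{e^{tf_k}}{M_k(t)}\,d\mathbb P,
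$$

so that

$$
H_k(t)\triangleq d_{\rm KL}(\mathbb Q_{k,t}\Vert\mathbb P)=\frac{\mathbb E_{\mathbb P}[tf_k\,e^{tf_k}]}{M_k(t)}-\ln M_k(t). \tag{10}
$$

We have $tf_k\le kr/\delta$, and both $e^u$ and $ue^u$ are bounded on $(-\infty,kr/\delta]$. So $H_k$ is continuous, by bounded convergence. Since $H_k(0)=0$ and $H_k(r/\delta)\ge0$, the intermediate value theorem gives $t_k\in(0,r/\delta]$ with

$$
H_k(t_k)+\delta t_k=r .
$$

In particular $\mathbb Q_{k,t_k}$ is feasible, so $\mathbb E_{\mathbb Q_{k,t_k}}[f_k]\le\mathbb E_{\mathbb Q_{k,t_k}}[f]\le c$. By (10),

$$
\ln M_k(t_k)=t_k\,\mathbb E_{\mathbb Q_{k,t_k}}[f_k]-H_k(t_k)\ \le\ t_k(c+\delta)-r .
$$

Pass to a subsequence along which $t_k\to t\in[0,r/\delta]$. Then $e^{t_kf_k}\to e^{tf}$ pointwise, and Fatou's lemma gives

$$
\ln\mathbb E_{\mathbb P}[e^{tf}]\ \le\ t(c+\delta)-r .
$$

At $t=0$ this would say $0\le-r$, so $t>0$. Choosing $\gamma=1/t$ in (5) yields

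$$
V\ \le\ \frac{r+\ln\mathbb E_{\mathbb P}[e^{tf}]}{t}\ \le\ c+\delta .
$$

**Step 3: $V\le R$ when $r=0$.** For every $t>0$, the inequality $\ln u\le u-1$ gives

$$
V\ \le\ \frac1t\ln\mathbb E_{\mathbb P}[e^{tf}]\ \le\ \mathbb E_{\mathbb P}\Big[\frac{e^{tf}-1}{t}\Big].
$$

The last integrand decreases to $f$ as $t\downarrow0$, and it is integrable at $t=t_0$ by Property 3.1. Monotone convergence gives $V\le\mathbb E_{\mathbb P}[f]$, including when this mean is $-\infty$. Since $\mathbb P$ is feasible, $\mathbb E_{\mathbb P}[f]\le R$. $\square$

### B.3 Proof of Corollary 3.5

Jensen's inequality gives $0<g(\xi)\le\mathbb E_\Pi[p(\xi\mid\theta)]$, so $0<\int_\Xi g\le1$ and $G$ is finite. Let $\mathbb P$ have density $e^Gg$. The ratio $\ell_\theta=p(\cdot\mid\theta)/(e^Gg)$ is positive and satisfies (9). Appendices B.1 and B.2 use nothing else about the model, so both apply unchanged. $\square$
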